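# On forecasting a two-scale diffusion without averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a $d$-dimensional diffusion whose drift depends on a hidden Markov process. The aim is to estimate the optimal forecast, which is the conditional drift given the whole observed past. Both the drift and the hidden dynamics are unknown. The drift is bounded, periodic and $\beta$-Hölder in the observed variable, and only measurable in the hidden one. The diffusion coefficient is known, nondegenerate and free of the hidden variable. We show that the minimax squared error at time $T$ is of order $T^{-2\beta/(2\beta+d)}$, as if nothing were hidden, in three cases. In the first, the hidden process is stationary, has any Polish state space, satisfies a sector condition, and has relaxation time below a constant independent of $T$. In the second, any bounded relaxation time is allowed, given an integrability condition on the transition density. The third is a fully coupled diffusion on a torus with unit hidden noise. One procedure, which is not computationally efficient, attains the rate adaptively and with no logarithmic factor. Uniform consistency fails without the sector condition. It also fails when the relaxation time is large and the integrability condition is dropped.

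**Keywords:** fast and slow components, nonlinear filtering, forecasting, minimax rate, metric entropy

**AMS subject classification:** Primary 62M20; Secondary 62G05, 60G35

## 1. Introduction

Let $X_t\in\mathbb R^d$ be observed for $0\le t\le T$ and satisfy
$$dX_t=f(X_t,Y_t)\,dt+g(X_t)\,dw_t,\qquad X_0=x_0, \tag{1.1}$$
where $w$ is a Wiener process and $Y$ is an unobserved Markov process with time scale $\varepsilon$. The basic example is
$$\varepsilon\,dY_t=F(Y_t)\,dt+\sqrt\varepsilon\,G(Y_t)\,dW_t, \tag{1.2}$$
with $W$ independent of $w$. Neither $f$ nor the law of $Y$ is known.

Liptser and Spokoiny (2000) asked which characteristics of such a system can be recovered from $X$ and used for forecasting. They recalled that errors in regressors, as in $f(x,y)=\varphi(x+y)$, lead to logarithmic rates for the regression function. They therefore turned to the averaged drift $\bar f(x)=\int f(x,y)\,p(dy)$, where $p$ is the invariant law of $Y$. They estimated it at nearly the usual nonparametric rate when $\varepsilon T$ is small.

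The optimal forecast, however, is not $\bar f(X_t)$. With $\mathcal F_t=\sigma(X_s,\,s\le t)$, it is
$$a_t=\mathbf E\big[f(X_t,Y_t)\mid\mathcal F_t\big]. \tag{1.3}$$
This is the drift of $X$ in its own filtration, so it determines the law of $X$. For an $\mathcal F_t$-measurable $b$, the quantity $\mathbf E|b-a_t|^2$ is the excess error in predicting $f(X_t,Y_t)$ over an observer who knows the model. The choice $b=\bar f(X_t)$ can leave an excess of order $\varepsilon$ at all times. But $a_t$ is the output of an infinite-dimensional nonlinear filter, and it depends on unknown functions of a variable that is never seen.

We prove that $a_T$ is nevertheless as easy to estimate as a drift function of $d$ variables. For bounded periodic drifts of smoothness $\beta$ in $x$, the minimax squared error is of order $T^{-2\beta/(2\beta+d)}$ under the conditions on $Y$ in Section 3.1. No relation between $\varepsilon$ and $T$ is required. No smoothness in $y$ is used, and the hidden dimension does not enter the exponent. The result covers the fast processes of Liptser and Spokoiny, started in equilibrium, uniformly in $0<\varepsilon\le1$. It also covers a class of systems in which $X$ acts on $Y$. Unlike those authors, we need bounded periodic coefficients, and $g$ may not depend on $y$.

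Estimation for multiscale diffusions has mostly concerned the limiting coefficients as $\varepsilon\to0$; see Pavliotis and Stuart (2007), Papavasiliou, Pavliotis and Stuart (2009) and Abdulle et al. (2020). Spokoiny (2000) treats adaptive drift estimation with no hidden variable. Kutoyants (2023) constructs efficient adaptive filters in a parametric linear Gaussian model. In discrete time, Han, Jiang and Wu (2024) find the optimal prediction risk of hidden Markov models with finitely many states; it grows with the number of states. Hazan, Singh and Zhang (2017) obtain prediction bounds free of the hidden dimension for symmetric linear systems. Dogariu, Brahmbhatt and Hazan (2025) extend that method to deterministic nonexpansive systems, with bounds that involve an observability constant. We know of no earlier minimax rate for (1.3) with nonparametric coefficients.

Several of our tools are borrowed. Mixing over a net follows Yang and Barron (1999), and averaging over starting times follows Han, Jiang and Wu. Expanding a semigroup in a fixed family of time functions is the idea of Hazan, Singh and Zhang. For chaos expansions of filters see Lototsky, Mikulevicius and Rozovskii (1997). For exterior products in filter stability see Atar and Zeitouni (1997). The two main new steps are an entropy bound for the set of all models (Proposition 5.4) and a Lipschitz bound for the forecast as a function of the model (Proposition 5.5).

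Section 2 describes the procedure and Section 3 its accuracy. Section 4 shows what happens when the conditions are dropped. The proofs are in Section 5, and two auxiliary results are in the Appendix.

## 2. A mixture forecast

We first explain the idea. When the filter is expanded in iterated integrals, the hidden process enters only through scalar products. These are built by alternating its semigroup with multiplication by wavelet coefficients of $f$. If the semigroup is analytic, few time functions are needed to describe it. If its spectral gap is large, long products are negligible. A moderate gap can be enlarged by treating finitely many slow modes as inputs. The resulting family of numbers has the same entropy as a single Hölder ball. One can therefore mix over a net of models without trying to identify the true one.

Now we give the formal description. A *model* $\theta$ consists of $f$ and the dynamics of $Y$. Let $\mathbf P_\theta$ be the law of $X$, and let $a^\theta_t$ be the functional (1.3) computed under $\theta$. With $\Sigma=gg^\top$, the likelihood is
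$$\ell^\theta_t=\exp\Big(\int_0^t a^\theta_s\cdot\Sigma^{-1}(X_s)\,dX_s-\frac12\int_0^t a_s^\theta\cdot\Sigma^{-1}(X_s)\,a_s^\theta\,ds\Big).$$
Section 5.7 specifies a countable family of models and weights $q_\theta$ summing to one. They depend only on $d$ and $g$. Put
$$\mathbf Q=\sum_\theta q_\theta\mathbf P_\theta,\qquad \hat a_t=\frac{\sum_\theta q_\theta\,\ell_t^\theta\,a^\theta_t}{\sum_\theta q_\theta\,\ell^\theta_t}. \tag{2.1}$$
Let $\hat a_T^{(s)}$ be the same statistic computed from the shifted path $(X_{s+u})_{0\le u\le T-s}$. The forecast is
$$\tilde a_T=\frac2T\int_{T/4}^{3T/4}\hat a^{(s)}_T\,ds. \tag{2.2}$$

## 3. Accuracy of the forecast

### 3.1. Conditions

The matrix $g(x)$ is fixed, Lipschitz, invertible and 1-periodic in each coordinate. Let $M\ge2$ be an integer and let $1/M\le\beta\le M$.

**$(A_s)$** The function $f$ is measurable and 1-periodic in $x$, and $\|f(\cdot,y)\|_{C^\beta}\le M$ for every $y$. In particular $|f|\le M$.

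**$(A_f)$** $Y_t=\mathsf Y_{t/\varepsilon}$, where $\mathsf Y$ is a stationary càdlàg Markov process on a Polish space $E$, independent of $w$. Let $p$ be its marginal law and $\mathcal L$ its generator in $L^2(p)$. The form $\mathcal E(u,v)=-\int v\,\mathcal Lu\,dp$ satisfies
$$\mathcal E(u,u)\ge\operatorname{Var}_p(u),\qquad |\mathcal E(u,v)|\le M\,\mathcal E(u,u)^{1/2}\,\mathcal E(v,v)^{1/2}.$$

The first inequality says that the relaxation time of $Y$ is at most $\varepsilon$. The second is the *sector condition*, which every reversible process satisfies.

**$(A_k)$** At time one, $\mathsf Y$ has a transition density $\kappa$ with respect to $p$, and
$$\iint\big(\kappa^{2+1/M}+\kappa^{-1/M}\big)\,dp\,dp\le M.$$

The class $\Theta(\beta,M)$ consists of all models that satisfy $(A_s)$ and one of the following conditions.

1. *Fast hidden process.* $(A_f)$ holds and $\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0=\varepsilon_0(M,d,g)>0$ is fixed in Section 5.4.
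2. *No separation of scales.* $(A_f)$ and $(A_k)$ hold, and $\varepsilon\le M$.
3. *Feedback.* $Y$ lives on the torus $\mathbb R^{d'}/\mathbb Z^{d'}$ with $d'\le M$, starts from the uniform law, and solves $dY_t=F(X_t,Y_t)\,dt+dW_t$. Here $F$ satisfies $(A_s)$ and $W$ is independent of $w$.

### 3.2. The minimax rate

Write $\mathrm{KL}_T$ for the Kullback–Leibler divergence on $\mathcal F_T$.

**THEOREM 3.1.** *There are constants $C,c>0$, depending only on $M,d,g$, such that for all $\beta\in[1/M,M]$, all $x_0$ and all $T\ge4$,*
$$\sup_{\theta\in\Theta(\beta,M)}\mathbf E_\theta|\tilde a_T-a_T^\theta|^2\le C\,T^{-\frac{2\beta}{2\beta+d}}, \tag{3.1}$$
$$\sup_{\theta\in\Theta(\beta,M)}\mathrm{KL}_T(\mathbf P_\theta\|\mathbf Q)\le C\,T^{\frac d{2\beta+d}}. \tag{3.2}$$
*Conversely, every $\mathcal F_T$-measurable $b$ satisfies*
$$\sup_{\theta\in\Theta(\beta,M)}\mathbf E_\theta|b-a^\theta_T|^2\ge c\,T^{-\frac{2\beta}{2\beta+d}}. \tag{3.3}$$
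*The bound (3.3) already holds over the drifts that do not depend on $y$.*

The procedure uses none of $\beta$, $M$, $\varepsilon$ or $E$.

### 3.3. Some remarks on the conditions

*3.3.1. The fast process of Liptser and Spokoiny.* They consider a scalar equation (1.2) in which $F',G',G''$ are bounded and continuous, $G$ is bounded and bounded away from zero, and $yF(y)\le-cy^2$ for large $|y|$. We check that it falls under case 2.

The change of variable $z=\int_0^y du/G(u)$ gives unit noise and a drift $b$ with $|b|+|b'|\le C(1+|z|)$ and $zb(z)\le C-cz^2$. The process is reversible, and its invariant density $p$ lies between two Gaussian functions. Its transition density with respect to $p$ is $h_t(z,z')/\sqrt{p(z)p(z')}$. Here $h_t$ is the heat kernel of $\frac12\partial^2-\frac12(b^2+b')$.

The potential lies between $cz^2-C$ and $C(1+z^2)$. Hence there is a spectral gap. By the Feynman–Kac and Mehler formulas, $h_t$ lies between two Gaussian functions of $(z,z')$ for each $t>0$. After a constant time change, $(A_f)$ and $(A_k)$ follow for large $M$. In particular, Theorem 3.1 applies to $dX_t=\varphi(X_t+Y_t)\,dt+dw_t$ with periodic $\varphi\in C^\beta$, a stationary Ornstein–Uhlenbeck error $Y$, and $\varepsilon=1$.

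*3.3.2. Other hidden processes.* Case 2 also contains, for large $M$, every irreducible finite chain and every elliptic diffusion with smooth coefficients on a torus, reversible or not. Case 1 requires neither a transition density nor a discrete spectrum. It allows infinite-dimensional hidden processes, with the same constant $C$.

*3.3.3. The diffusion coefficient.* The values $\Sigma(X_t)$ can be read from the quadratic variation of $X$, so it is natural to regard $g$ as known. If $g$ depended on $y$, the quadratic variation could reveal $Y_t$ itself. The target would then be $f(X_t,Y_t)$, a function of more than $d$ variables.

## 4. What happens without the conditions

The first result shows that mixing cannot replace the sector condition.

**THEOREM 4.1.** *Let $g=I$ and $f(x,y)=e_1\cos y$. Let $\mathsf Y$ be the stationary solution of $d\mathsf Y=\omega\,dt+\sqrt2\,dW$ on $\mathbb R/2\pi\mathbb Z$. For every $\omega\in\mathbb R$, the first inequality of $(A_f)$ holds, and $(A_k)$ holds with $M=10$. There is an absolute constant $c>0$ such that for all $0<\varepsilon\le1$ and $T\ge1$,*
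$$\inf_b\sup_\omega\mathbf E_\omega|b-a_T|^2\ge c\,\varepsilon,\qquad \inf_\omega\mathbf E_\omega|\bar f(X_T)-a_T|^2\ge c\,\varepsilon .$$

Taking $\omega=0$ shows that the averaged forecast loses order $\varepsilon$ even for a reversible hidden process. Theorem 3.1 removes this loss.

The second result shows that the smallness of $\varepsilon_0$ in case 1 is essential.

**THEOREM 4.2.** *Let $\mathcal R_\varepsilon$ be the set of models satisfying $(A_s)$ and $(A_f)$, with time scale $\varepsilon$, in which $\mathsf Y$ is a reversible chain with finitely many states. There are $\varepsilon_1,c>0$, depending only on $\beta,M,d,g$, such that for every $\varepsilon\ge\varepsilon_1$,*
$$\liminf_{T\to\infty}\ \inf_{(b_t)}\ \sup_{\theta\in\mathcal R_\varepsilon}\ \frac1T\int_0^T\mathbf E_\theta|b_t-a^\theta_t|^2\,dt\ \ge\ c\,\varepsilon^{-\frac{2\beta}{2\beta+d}},$$
*where the infimum is over progressively measurable forecasts.*

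Thus reversible hidden chains show a transition. Below one constant relaxation time they do not affect the rate. Above another, no forecast is uniformly consistent. We do not locate the transition between the two constants.

## 5. Proofs

Constants $C,c$ depend only on $M,d,g$, and on the order of a moment when one is taken. Constants $C_*$ may also depend on a large parameter $\Lambda$, and we set $\varepsilon_0=1/\Lambda$. Sections 5.1–5.5 treat cases 1 and 2. Section 5.6 adds case 3.

### 5.1. The filtering equations

Let $H=L^2(p)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_r$ for the norm of $L^r(p)$ or $L^r(p\otimes p)$. Fix the true model $\theta$, put $\mathbf P=\mathbf P_\theta$, and write $\|\cdot\|_{(q)}$ for the norm of $L^q(\mathbf P)$. Primes refer to a second model $\theta'$.

We use the following density bounds. Suppose that $X$ has diffusion coefficient $g(X)$ and an adapted drift bounded by $M$. Given the past up to time $t$, the conditional density of $X_{t+s}$ modulo $\mathbb Z^d$ is
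$$\text{at most } C(1+s^{-d/2})\text{ for } s>0,\qquad\text{and at least } c\text{ for } s=1. \tag{5.1}$$
Indeed, by Gyöngy (1986) the marginals are those of a Markov diffusion with the same $\Sigma$ and a bounded drift. The two-sided Gaussian bounds of Aronson (1968) apply to that diffusion.

The innovation $d\nu_t=\Sigma^{-1}(X_t)(dX_t-a_t\,dt)$ is a $\mathbf P$-martingale with bracket $\Sigma^{-1}(X_t)\,dt$. Take a copy of the hidden process of $\theta'$, independent of $X$, and write $\mathsf E$ for expectation over this copy only. Let $L_{s,t}$ be the stochastic exponential of $\int_s^t(f'(X_r,Y_r)-a_r)\cdot d\nu_r$. On intervals of bounded length, all its positive and negative moments are bounded. Define $U'_{s,t}$ by
$$\langle\phi,U'_{s,t}\xi\rangle=\mathsf E\big[\xi(Y_s)\,L_{s,t}\,\phi(Y_t)\big].$$

The Girsanov and Bayes formulas (Liptser and Shiryaev, 2001) give
$$R_t:=\frac{d\mathbf P_{\theta'}}{d\mathbf P}\Big|_{\mathcal F_t}=\langle1,U'_{0,t}1\rangle,\qquad \pi'_t=\frac{U'_{0,t}1}{R_t},\qquad a'_t=\langle f'(X_t),\pi'_t\rangle .$$
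Here $\pi_t'$ is the filter density of $\theta'$, and $f'(x)$ stands for $f'(x,\cdot)$. The process $R$ is the stochastic exponential of $\int(a'-a)\cdot d\nu$.

Let $A'$ be minus the adjoint of $\mathcal L'/\varepsilon'$. Then $v_t=U'_{s,t}\xi$ is the unique mild solution of the Zakai equation
$$dv_t=-A'v_t\,dt+(f'(X_t)-a_t)\,v_t\cdot d\nu_t,\qquad v_s=\xi. \tag{5.2}$$
For $\theta'=\theta$ we have $R=1$ and $\pi_t=U_{0,t}1$.

### 5.2. Stability of a misspecified filter

For deterministic $\xi\in H'$, put
$$\Gamma_{s,t}(\xi)=\frac{R_s}{R_t}\,\big|\langle f'(X_t)-a'_t,\;U'_{s,t}\xi\rangle\big|.$$

**LEMMA 5.1.** *If $\Lambda\ge C$, then*
$$\|\Gamma_{s,t}(\xi)\|_{(4)}\le C(1+t-s)^{-3}\|\xi\|,\qquad \sup_t\mathbf E\|\pi'_t\|^4\le C.$$
*In case 2, all moments of $\|\pi'_t\|$ are bounded uniformly in $t$.*

*Proof in case 1.* We have
$$d\pi'=-A'\pi'\,dt+(f'-a')\pi'\cdot\big(d\nu+\Sigma^{-1}(a-a')\,dt\big).$$
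The function $(f'-a')\pi'$ has mean zero, and on such functions $\|e^{-tA'}\|\le e^{-\Lambda t}$. Let $y$ be the supremum of $(\mathbf E\|\pi'_t-1\|^4)^{1/4}$ over a finite time interval. The mild form and the Burkholder inequality give $y\le C\Lambda^{-1/2}(1+y)$. Hence $y\le1$ for large $\Lambda$.

Next let $v_t=(R_s/R_t)U'_{s,t}\xi$ and $\omega_t=v_t\otimes\pi'_t-\pi'_t\otimes v_t$. Using two independent copies of $Y$, we see that $\omega$ solves a linear equation with semigroup $e^{-tA'}\otimes e^{-tA'}$. Its $dt$ and $d\nu$ coefficients are multiplications by symmetric functions bounded by $C$. Antisymmetric functions have mean zero, so the semigroup has norm at most $e^{-\Lambda t}$ on them. Therefore $y_t=(\mathbf E\|\omega_t\|^4)^{1/4}$ satisfies
$$y_t\le e^{-\Lambda(t-s)}y_s+C\int_s^te^{-\Lambda(t-r)}y_r\,dr+C\Big(\int_s^te^{-2\Lambda(t-r)}y_r^2\,dr\Big)^{1/2}.$$
Taking the supremum of $e^{\Lambda(t-s)/2}y_t$ over a finite interval, we get $y_t\le2e^{-\Lambda(t-s)/2}y_s$ for large $\Lambda$. Finally, $y_s\le4\|\xi\|$ and $\Gamma_{s,t}(\xi)=|\langle f'(X_t)\otimes1,\omega_t\rangle|\le M\|\omega_t\|$.

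*Proof in case 2.* We first improve $(A_k)$. Let $r=2+1/M$ and
$$\mathsf Tu(y,y')=\iint\kappa(y,z)\,u(z,z')\,\kappa(z',y')\,p(dz)\,p(dz').$$
This is a Markov operator with kernel in $L^r$, so it maps $L^2$ to $L^r$. By Jensen's inequality it maps $L^{2s}$ to $L^{rs}$ for every $s\ge1$. So some power $\mathsf T^n$, with $n=n(M)$, maps $L^2$ to $L^{82M}$.

The transition density at time $2n+1$ is $\kappa_{2n+1}=\mathsf T^n\kappa$. Jensen's inequality gives $\kappa_{2n+1}^{-1/(2M)}\le\mathsf T^n(\kappa^{-1/(2M)})$. Hence $\|\kappa_t\|_{41}+\|1/\kappa_t\|_{41}\le C$ for $t=2n+1$, and by convexity for all larger $t$. Put $\ell_0=M(2n+1)$.

For a positive function $u$, let $\chi(u)=\|u\|_{20}\|1/u\|_{20}$. On an interval of length between $\ell_0$ and $2\ell_0$, the operator $U'$ has the kernel
$$u(y,y')=k(y,y')\,\mathsf E[L\mid\text{endpoints }y,y'],$$
where $k$ is the transition density of $Y$ over that interval. The Jensen and Cauchy–Schwarz inequalities give
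$$\|u\|_{20}^{20}\le\Big(\iint k^{39}\Big)^{1/2}(\mathsf EL^{40})^{1/2},\qquad \|1/u\|_{20}^{20}\le\Big(\iint k^{-41}\Big)^{1/2}(\mathsf EL^{-40})^{1/2}.$$
So $\chi(u)$ has bounded moments of all orders.

If $s\ge\ell_0$, split $[0,s]$ into such intervals and number their kernels $u^{(0)},u^{(1)},\dots$ backwards from $s$. Proposition 6.2(a) gives $\chi(\pi'_s)\le\prod_i\chi(u^{(i)})^{2^{-i}}$. By Hölder's inequality, all moments of $\chi(\pi'_s)$ are bounded. For $s<\ell_0$ the same follows from $U'_{0,s}1=\mathsf E[L_{0,s}\mid Y_s]$. Since $\|\pi'_s\|_{20}\le\chi(\pi'_s)$, the assertions on $\pi'$ follow.

If $t-s<\ell_0$, use $\Gamma_{s,t}(\xi)\le2M(R_s/R_t)\|\xi\|(\mathsf EL_{s,t}^2)^{1/2}$. Otherwise take a partition $s=t_0<\dots<t_n=t$ into intervals of the above lengths, with kernels $u_1,\dots,u_n$. Put $\pi_i^*=(U'_{t_i,t})^*1$. The preceding argument, run backwards, bounds all moments of $\chi(\pi_i^*)$. Thus
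$$K_i=\chi(\pi'_{t_{i-1}})\,\chi(u_i)\,\chi(\pi_i^*)$$
has bounded moments of all orders.

Give the hidden path the posterior weight $L_{0,t}/R_t$. Then $(Y_{t_i})$ is a Markov chain. The density $J_i$ of $(Y_{t_{i-1}},Y_{t_i})$ is proportional to $\pi'_{t_{i-1}}(y)\,u_i(y,y')\,\pi_i^*(y')$, so $\|J_i\|_{10}\|1/J_i\|_{10}\le K_i$.

Under this law, $\Gamma_{s,t}(\xi)$ is the modulus of the covariance of $h(Y_{t_1})$ and $f'(X_t,Y_t)$, where $h=U'_{s,t_1}\xi/U'_{s,t_1}\pi'_s$. The two kernel estimates in the proof of Proposition 6.2(a) give $\|h\|_{10}\le K_1\|\xi\|$. Hence the posterior $L^2$ norm of $h(Y_{t_1})$ is at most $K_1^{3/2}\|\xi\|$. Proposition 6.2(b) and the Markov property yield
$$\Gamma_{s,t}(\xi)\le CK_1^{3/2}\|\xi\|\prod_{i=2}^n\big(1-K_i^{-10}/8\big).$$
For $n\ge2$, let $\bar K$ be the arithmetic mean of $K_2^{10},\dots,K_n^{10}$. The product is at most $\exp(-(n-1)/(8\bar K))\le C\bar K^3/(n-1)^3$. Taking moments finishes the proof. ∎

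### 5.3. Coordinates of a model

Let $V\subset H$ be the spectral subspace of the symmetric part of $\mathcal E/\varepsilon$ for the interval $[0,\Lambda)$. Let $\Pi$ be the projection on $V$, and set $S=A+\Lambda\Pi$ and $Q_z=e^{-zS}$.

**LEMMA 5.2.** *We have $\dim V\le m$ for some $m=m(M,\Lambda)$. The semigroup $Q_z$ is analytic for $|\operatorname{Im}z|<\operatorname{Re}z/M$, and $\|Q_z\|\le e^{-\Lambda\operatorname{Re}z/2}$ for $|\operatorname{Im}z|\le\operatorname{Re}z/(2M)$.*

*Proof.* On the complexified space, the form of $S$ satisfies $\operatorname{Re}\langle Su,u\rangle\ge\Lambda\|u\|^2$ and $|\operatorname{Im}\langle Su,u\rangle|\le M\operatorname{Re}\langle Su,u\rangle$. This gives the assertions on $Q_z$ (Kato, 1966, Chapter IX). Likewise $P_z=e^{z\mathcal L}$ is an analytic contraction semigroup for $|\operatorname{Im}z|<\operatorname{Re}z/M$.

In case 1, $V$ consists of the constants. In case 2, take a unit vector $v\in V$, so that $\mathcal E(v,v)\le M\Lambda$. Since $\int_0^\infty\mathcal E(P_sv,P_sv)\,ds\le1/2$, the sector condition gives
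$$1-\langle P_tv,v\rangle=\int_0^t\mathcal E(P_sv,v)\,ds\le(M^3\Lambda t/2)^{1/2}.$$
Thus $\|P_{t_1}v\|\ge1/2$ for $t_1=1/(2M^3\Lambda)$.

The function $\log\|P_zv\|$ is subharmonic and nonpositive in the sector. On $[1,\infty)$ it is at most $\log\|P_1v\|$. The two-constants theorem gives $1/2\le\|P_1v\|^{\omega}$, where $\omega>0$ is the harmonic measure of $[1,\infty)$ in the slit sector, seen from $t_1$. The squared Hilbert–Schmidt norm of $P_1$ is at most $M$. Hence $\dim V\le M4^{1/\omega}$. ∎

Choose an orthonormal basis of $V$ that starts with $\phi_1=1$, and add zero vectors to obtain $\phi_1,\dots,\phi_m$. Put $z_{t,k}=\langle\phi_k,\pi_t\rangle$ for the true model, and $z_t=e_1$ for $t<0$. All moments of $z_t$ are bounded. This is trivial in case 1 and follows from Lemma 5.1 in case 2.

We drive the second model by these true slow coordinates:
$$dv'_t=\Big(-S'v'_t+\Lambda\sum_kz_{t,k}\phi'_k\Big)dt+(f'(X_t)-a_t)\,v'_t\cdot d\nu_t,\qquad v_0'=1. \tag{5.3}$$
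For $\theta'=\theta$ the solution is $\pi$. We now expand (5.3) in space and time.

In space, use periodized compactly supported wavelets of regularity greater than $M$:
$$f(x,y)=\sum_{j\ge0}\sum_k\psi_{jk}(x)f_{jk}(y),\qquad \sum_k|\psi_{jk}|\le C,\qquad |f_{jk}|\le C2^{-\beta j}. \tag{5.4}$$
The $\psi_{jk}$ are $\mathbb R^d$-valued, the $f_{jk}$ are scalar, and level $j$ has at most $C2^{dj}$ terms. Write $\psi_{jk}(t)=\psi_{jk}(X_t)$. To include the term $-a_t$, add at level 0 one index with $f_{0k}=1$ and $\psi_{0k}(t)=-a_t$.

In time, let $i=(l,r)$ with $l\in\mathbb Z$ and $r\ge0$, and put $s_i=2^l$. Let $\vartheta_i$ be the Chebyshev polynomial of degree $r$, transferred to $[s_i,2s_i)$ and set to zero elsewhere. By Lemma 5.2 and Bernstein's estimate on an ellipse,
$$Q_s=\sum_i\vartheta_i(s)\,Q^i,\qquad \|Q^i\|\le2e^{-\Lambda s_i/4}\varrho^{\,r},\qquad \varrho=\varrho(M)<1. \tag{5.5}$$

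For a word $\mathbf w=(i_0,j_1,i_1,\dots,j_n,i_n)$ and $\mathbf k=(k_0,\dots,k_n)$ with $k_0\le m$, define
$$u_{\mathbf w\mathbf k}=Q^{i_n}f_{j_nk_n}\cdots Q^{i_1}f_{j_1k_1}Q^{i_0}\phi_{k_0}.$$
Define also, recursively,
$$I_t^{i_0,k_0}=\Lambda\int_{-\infty}^t\vartheta_{i_0}(t-s)\,z_{s,k_0}\,ds,$$
$$I_t^{(\mathbf w,j,i),(\mathbf k,k)}=\int_0^t\vartheta_i(t-s)\,I_s^{\mathbf w\mathbf k}\,\psi_{jk}(s)\cdot d\nu_s .$$
Since $Q'_t1=e^{-\Lambda t}1=\Lambda\int_{-\infty}^0Q'_{t-s}1\,ds$, Picard iteration in (5.3) gives
$$v'_t=\sum_{n\ge0}\ \sum_{\mathbf w,\mathbf k}I_t^{\mathbf w\mathbf k}\,u'_{\mathbf w\mathbf k}. \tag{5.6}$$
For each $n$, inserting (5.4) and (5.5) is justified by dominated convergence. The processes $I^{\mathbf w\mathbf k}$ do not depend on $\theta'$.

**LEMMA 5.3.** *Let $q=6d$. With $\gamma_{\mathbf w}=\prod_{r=0}^nC(s_{i_r}^{1/4}+s_{i_r})$, all measurable periodic functions $|c_{\mathbf k}|\le1$ satisfy*
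$$\Big\|\sum_{\mathbf k}c_{\mathbf k}(X_t)\,I_t^{\mathbf w\mathbf k}\Big\|_{(q)}\le C_*\gamma_{\mathbf w}.$$

*Proof.* For $n=0$ the left side is at most $m\Lambda s_{i_0}\sup_s\|z_s\|_{(q)}$. Consider next the word $(\mathbf w,j,i)$. Its integrals vanish for $t\le s_i$ and are otherwise $\mathcal F_{t-s_i}$-measurable. By (5.1), we may replace $X_t$ by a fixed point $x$ at the cost of a factor $C(1+s_i^{-d/2})^{1/q}$.

For fixed $x$ the sum equals $\int_0^t\vartheta_i(t-s)N_s\cdot d\nu_s$, where
$$N_s=\sum_{\mathbf k}I_s^{\mathbf w\mathbf k}\sum_kc_{(\mathbf k,k)}(x)\,\psi_{jk}(s).$$
The inner sum is a bounded periodic function of $X_s$ plus a bounded constant times $a_s$. By induction, $\|N_s\|_{(q)}\le CC_*\gamma_{\mathbf w}$. The Burkholder and Minkowski inequalities contribute a factor $Cs_i^{1/2}$. It remains to note that $s^{1/2}(1+s^{-d/2})^{1/q}\le2(s^{1/4}+s)$. ∎

A *block* is a pair $\mathbf b=(\mathbf w,j_{n+1})$. Its coordinates form the array
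$$\mathsf C^{\mathbf b}(\theta)=\big(\gamma_{\mathbf w}\,\langle f_{j_{n+1}k},u_{\mathbf w\mathbf k}\rangle\big)_{\mathbf k,k}.$$
When $j_{n+1}=0$, we let the first vector in the scalar product run through $\phi_1,\dots,\phi_m$ as well. The distance between two models, possibly on different state spaces, is
$$D(\theta,\theta')=\sum_{\mathbf b}\|\mathsf C^{\mathbf b}(\theta)-\mathsf C^{\mathbf b}(\theta')\|_\infty .$$
Define the discrepancies
$$\eta_{t,k}=z_{t,k}-\langle\phi_k',v_t'\rangle,\qquad \eta_t^0=a_t-\langle f'(X_t),v'_t\rangle .$$
Subtracting the expansions (5.6) for $\theta$ and $\theta'$ and applying Lemma 5.3, we obtain
$$\|\eta_t\|_{(6)}+\|\eta_t^0\|_{(6)}\le C_*D(\theta,\theta'). \tag{5.7}$$

### 5.4. The entropy of the set of models

**PROPOSITION 5.4.** *One can choose $\Lambda=\Lambda(M,d,g)$ so that, for all $\beta\in[1/M,M]$ and $0<\delta\le1$, the models of smoothness at least $\beta$ have a $\delta$-net for $D$ with at most $\exp(C_*\delta^{-d/\beta})$ elements. The net consists of models of the class.*

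*Proof.* Put $\alpha=d/\beta\ge1/M$. For $i=(l,r)$ put $\tau_i=(s_i^{1/4}+s_i)e^{-\Lambda s_i/4}\varrho^{\,r}$. For a block $\mathbf b$, let
$$J=j_1+\dots+j_{n+1},\qquad B=C^{n+1}\tau_{i_0}\cdots\tau_{i_n}.$$
Cut the operator product between any two successive indices $k_r$ and $k_{r+1}$. The array then becomes $B2^{-\beta J}$ times a matrix of scalar products of vectors in the unit ball of $H$.

*One block.* Let $r^*$ be the first position at which $j_1+\dots+j_{r^*}\ge J/2$, and put $J'=J-j_{r^*}$. The levels before $r^*$ have sum at most $J/2$, and so do the levels after it. The larger of these two sums, $J_1$, therefore satisfies $J'/2\le J_1\le J/2$. Cut between that side and $r^*$, choosing the earlier side in a tie. After padding with zeros, the matrix has sides
$$N_1=\lceil C_*C^n\rceil2^{dJ_1}\ \le\ N_2=\lceil C_*C^n\rceil2^{d(J-J_1)}.$$

At relative accuracy $\rho<1$, its entropy in the maximum norm is at most $N_1N_2\log(3/\rho)$. By Proposition 6.1 it is also at most $CN_2\rho^{-5}\log(2N_1)$. Take the geometric mean of these bounds with weights $1-\lambda$ and $\lambda=1/(12M)$. The result is at most $CN_1N_2N_1^{-\lambda/2}\rho^{-\alpha/2}$. So at absolute accuracy $\delta_{\mathbf b}$ the block has entropy at most
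$$C_*C^n\,2^{dJ}\,2^{-\lambda J'/4}\,\big(B2^{-\beta J}/\delta_{\mathbf b}\big)^{\alpha/2}. \tag{5.8}$$
Its entropy is zero if $\delta_{\mathbf b}\ge B2^{-\beta J}$.

*One type.* The *type* $\mathsf t$ of a block consists of $r^*$ and all the data of the block except the value $j_{r^*}$. Blocks of one type have the same $n$, $B$ and $J'$, and distinct $J$. Given $\delta_{\mathsf t}>0$, define a real number $J_0$ by $B2^{-\beta J_0}=\delta_{\mathsf t}$, and take
$$\delta_{\mathbf b}=\delta_{\mathsf t}\,2^{-\beta|J-J_0|/2}.$$
These errors sum to at most $C\delta_{\mathsf t}$. Blocks with $J\ge J_0$ cost nothing. For $J<J_0$, the bound (5.8) equals $C_*C^n2^{-\lambda J'/4}\,2^{dJ_0}\,2^{-d(J_0-J)/4}$. The entropy of the type is therefore at most
$$C_*\,\mu_{\mathsf t}\,\delta_{\mathsf t}^{-\alpha},\qquad \mu_{\mathsf t}=C^n\,2^{-\lambda J'/4}B^\alpha .$$

*All types.* Choose $\delta_{\mathsf t}=\delta\mu_{\mathsf t}^{1/(1+\alpha)}$ and put $Z=\sum_{\mathsf t}\mu_{\mathsf t}^{1/(1+\alpha)}$. The total error is at most $CZ\delta$, and the total entropy is at most $C_*Z\delta^{-\alpha}$.

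The factor $2^{-\lambda J'/4}$ makes the sums over levels geometric. For large $\Lambda$ all $\tau_i\le1$, and $\alpha/(1+\alpha)\ge1/(M+1)$. Hence
$$Z\le\sum_{n\ge0}(n+1)\Big(C\sum_i\tau_i^{1/(M+1)}\Big)^{n+1}.$$
The constant $C$ here does not depend on $\Lambda$, because $m$ occurs only at the two ends of a product and has been absorbed in $C_*$. By dominated convergence, the sum over $i$ tends to zero as $\Lambda\to\infty$. Fix $\Lambda$ so that the bracket is at most $1/2$ and Lemma 5.1 applies. Then $Z\le2$.

Finally, rescale $\delta$ and choose one model from each nonempty cell of the cover. ∎

From now on $\Lambda$ and $\varepsilon_0=1/\Lambda$ are fixed, and we write $C$ for $C_*$.

### 5.5. Comparison of two forecasts

**PROPOSITION 5.5.** *For any two models, $\sup_t\mathbf E_\theta|a_t-a'_t|^2\le C\,D(\theta,\theta')^2$.*

*Proof.* Put $\delta=D(\theta,\theta')$. Equation (5.3) is the Zakai equation (5.2) with the source $\Lambda\sum_k\eta_{t,k}\phi'_k\,dt$. By Duhamel's formula,
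$$v'_t=U'_{0,t}1+\Lambda\sum_k\int_0^t\eta_{s,k}\,U'_{s,t}\phi'_k\,ds .$$
Take the scalar product with $f'(X_t)-a'_t$. The first term on the right vanishes. On the left, $\langle f'(X_t),v'_t\rangle=a_t-\eta_t^0$ and $\langle1,v'_t\rangle=1-\eta_{t,1}$. So $\Delta_t=|a_t-a'_t|$ satisfies
$$\Delta_t\le|\eta^0_t|+M|\eta_t|+\Lambda\sum_k\int_0^t\frac{R_t}{R_s}\,|\eta_{s,k}|\,\Gamma_{s,t}(\phi'_k)\,ds .$$

For integers $0\le\ell\le t$, put $\rho_\ell=R_t/R_{t-\ell}$. For $s\in(t-\ell-1,t-\ell]$, write $R_t/R_s=\rho_\ell\,R_{t-\ell}/R_s$. The last ratio has a bounded twelfth moment. By (5.7), Lemma 5.1 and Hölder's inequality with exponents $6,4,12$,
$$\Delta_t\le\sum_\ell Z_\ell\,\rho_\ell,\qquad Z_\ell\ge0,\qquad \|Z_\ell\|_{(2)}\le C\delta(1+\ell)^{-3}. \tag{5.9}$$

The higher moments of $\rho_\ell$ may grow exponentially in $\ell$, so we bound $\rho_\ell$ in terms of $\Delta$ itself. Let $\bar\Delta=\sup_t\|\Delta_t\|_{(2)}\le2M$. For $\rho>0$ we have $\rho1_{\{\rho>2\}}\le7(\rho-1-\log\rho)$. Since $\mathbf E\rho_\ell=1$, Girsanov's formula gives
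$$\mathbf E\,\rho_\ell1_{\{\rho_\ell>2\}}\le-7\,\mathbf E\log\rho_\ell\le C\ell\bar\Delta^2 .$$

Put $G_1=2\sum_\ell Z_\ell$ and $G_2=\sum_\ell Z_\ell\rho_\ell1_{\{\rho_\ell>2\}}$. Then $\Delta_t\le G_1+\min(G_2,2M)$, and so $\Delta_t^2\le2G_1^2+CG_2^{2/3}$. By (5.9), $\mathbf EG_1^2\le C\delta^2$. By subadditivity of $x^{2/3}$ and Hölder's inequality,
$$\mathbf EG_2^{2/3}\le\sum_\ell\|Z_\ell\|_{(2)}^{2/3}\,(C\ell\bar\Delta^2)^{2/3}\le C\delta^{2/3}\bar\Delta^{4/3}\sum_\ell(1+\ell)^{-4/3}.$$
Thus $\bar\Delta^2\le C\delta^2+C\delta^{2/3}\bar\Delta^{4/3}$. Since $\bar\Delta$ is finite, $\bar\Delta\le C\delta$. ∎

### 5.6. Models with feedback

We extend Lemma 5.1 and Propositions 5.4 and 5.5 to case 3, using a separate net for each $d'$. Take stationary Brownian motion on the torus as the reference hidden process. It satisfies the conditions of case 2, with a constant depending only on $M$.

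Multiply $L_{s,t}$ by the stochastic exponential of $\int_s^tF'(X_r,Y_r)\cdot dY_r$. Then $L_{0,t}$ is again the density of the joint law under $\theta'$ with respect to the product of $\mathbf P$ and the reference law. It remains multiplicative in time, and its positive and negative moments remain bounded. The proof of Lemma 5.1 in case 2 uses nothing else about $L$, so it applies unchanged.

Equations (5.2) and (5.3) acquire the term $-\operatorname{div}_y(F'(X_t,\cdot)v_t)\,dt$. The operator $S$ is now a Fourier multiplier. Its symbol at frequency $\mathsf n$ is at least $\max(\Lambda,2\pi^2|\mathsf n|^2)$, so
$$\|Q_z\operatorname{div}\|\le C(\operatorname{Re}z)^{-1/2}e^{-\Lambda\operatorname{Re}z/2}.$$
The singularity is integrable. Hence the mild equations are uniquely solvable by Picard iteration, and Duhamel's formula holds.

Expand $F=\sum\psi_{jk}(x)F_{jk}(y)$ with scalar wavelets, and expand $Q_s\operatorname{div}$ as in (5.5). Each pair $(j,i)$ in a word may now be of a second kind. For this kind, the operator $Q^if_{jk}$ is replaced by $s_i^{1/2}(Q\operatorname{div})^iF_{jk}$, which obeys the same norm bound up to a constant. In the recursion for $I$, the differential $d\nu_s$ is replaced by $-s_i^{-1/2}ds$.

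In Lemma 5.3, Minkowski's inequality then gives the same factor $s_i^{1/2}$ as before. In Proposition 5.4, the number of types of length $n$ is multiplied by $2^n$, which only changes the choice of $\Lambda$. The proof of Proposition 5.5 is unchanged.

### 5.7. Proof of the upper bounds in Theorem 3.1

For integers $M\ge2$, $i\ge1$ and $l\ge0$ with $\beta_l=1/M+l/i\le M$, take the $2^{-i}$-nets of Proposition 5.4 for smoothness at least $\beta_l$. Let $\mathcal N$ be their union over the three cases. Give each element of $\mathcal N$ a weight proportional to
$$2^{-M}\,i^{-2}\,(Mi+1)^{-1}\,|\mathcal N|^{-1}.$$
The total mass is finite. This defines the weights in (2.1). They do not depend on $x_0$, because $D$ does not.

Given $\theta\in\Theta(\beta,M)$ and $T\ge1$, choose $i\ge1$ with $2^{-i}\asymp T^{-\beta/(2\beta+d)}$. Choose $l$ with $\beta-1/i<\beta_l\le\beta$. Then $2^{id/\beta_l}\le C2^{id/\beta}$. Hence the family contains a model $\theta'$ with
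$$D(\theta,\theta')\le2^{-i},\qquad \log(1/q_{\theta'})\le CT^{d/(2\beta+d)}.$$
Since $\mathbf Q\ge q_{\theta'}\mathbf P_{\theta'}$, Proposition 5.5 yields
$$\mathrm{KL}_T(\mathbf P_\theta\|\mathbf Q)\le\log(1/q_{\theta'})+CT\,2^{-2i}\le CT^{d/(2\beta+d)}.$$
This is (3.2).

The density of $\mathbf Q$ with respect to $\mathbf P_\theta$ is the stochastic exponential of $\int(\hat a-a)\cdot d\nu$. After localization we obtain, for every $x_0$,
$$\int_0^T\mathbf E_{x_0}|\hat a_u-a_u|^2\,du\le CT^{d/(2\beta+d)}. \tag{5.10}$$

It remains to pass to the single time $T$. Let $a_T^{(s)}$ be the forecast of the true model restarted at time $s$ from the prior $p$:
$$a^{(s)}_T=\frac{\langle f(X_T),U_{s,T}1\rangle}{r},\qquad r=\langle1,U_{s,T}1\rangle .$$
With $\theta'=\theta$ in Lemma 5.1, we have $|a_T^{(s)}-a_T|=\Gamma_{s,T}(1)/r$. By the Cauchy–Schwarz inequality,
$$1=\langle1,U_{s,T}\pi_s\rangle^2\le r\,\langle1,U_{s,T}\pi_s^2\rangle .$$
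So $\mathbf E(1/r)\le\mathbf E\|\pi_s\|^2\le C$. Both forecasts are bounded by $M$, and therefore
$$\mathbf E|a_T^{(s)}-a_T|^2\le C\,\mathbf E\big(\Gamma_{s,T}(1)/r\big)^{1/2}\le C(1+T-s)^{-3/2}. \tag{5.11}$$

For $s\ge1$, the law of $(X_s\bmod\mathbb Z^d,\,Y_s)$ is at most $C\,dx\otimes p$. In cases 1 and 2 this follows from (5.1), conditionally on the path of $Y$. In case 3, apply (5.1) to the pair $(X,Y)$. The Markov property of the pair now gives
$$\mathbf E|\hat a_T^{(s)}-a^{(s)}_T|^2\le C\int_{[0,1]^d}\mathbf E_x|\hat a_{T-s}-a_{T-s}|^2\,dx .$$
Average over $s\in[T/4,3T/4]$. Jensen's inequality, (5.10) and (5.11) give (3.1). ∎

### 5.8. Proof of the lower bound in Theorem 3.1

The following form of the standard hypercube argument also serves for Theorem 4.2.

**LEMMA 5.6.** *Let $Y$ take finitely many values and be independent of $w$, and let $\tau\ge1$. There is a prior on the drifts satisfying $(A_s)$ with the following property. If $t\ge1$ and $\int_0^t\mathbf P(Y_s=Y_t)\,ds\le\tau$, then every $\mathcal F_t$-measurable $b$ has Bayes risk*
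$$\mathbf E|b-f(X_t,Y_t)|^2\ge c\,\tau^{-2\beta/(2\beta+d)}.$$

*Proof.* Let $1/h$ be an integer. Let $\varphi_k$ be the $h^{-d}$ periodized translates of $\varphi(x/h)$, where $\varphi$ is a fixed smooth bump supported in the open unit cube. Put
$$f(x,y)=c_0h^\beta e_1\sum_k\zeta_{yk}\,\varphi_k(x),$$
with independent uniform signs $\zeta_{yk}$ and a small constant $c_0$.

Reveal the whole path of $Y$. The supports are disjoint, so the signs remain independent a posteriori. Their posterior means are $\tanh S_{yk}(t)$, where
$$S_{yk}(t)=c_0h^\beta\int_0^t1_{\{Y_s=y\}}\,\varphi_k(X_s)\,e_1\cdot\Sigma^{-1}(X_s)\,dX_s .$$
Write $S_k=S_{Y_tk}$. The Bayes risk is at least
$$c_0^2h^{2\beta}\,\mathbf E\sum_k\varphi_k^2(X_t)\big(1-\tanh^2S_k(t)\big).$$

By (5.1), $\mathbf E\sum_k\varphi_k^2(X_t)\ge c$. Apply the inequality $\tanh^2(u+v)\le2|u|+2v^2$ with $u_k=S_k(t-1)$ and $v_k=S_k(t)-S_k(t-1)$. Disjointness of the supports gives $\sum_k\mathbf Ev_k^2\le Ch^{2\beta}$.

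Given $Y$ and the signs, $S_k$ is a martingale plus or minus its bracket. Also $h^d\sum_k\mathbf E\langle S_k\rangle_t\le Ch^{2\beta+d}\tau=:\sigma$. By (5.1) and Jensen's inequality,
$$\mathbf E\sum_k\varphi_k^2(X_t)|u_k|\le Ch^d\sum_k\mathbf E|u_k|\le C(\sqrt\sigma+\sigma).$$
Taking $1/h=\lceil C'\tau^{1/(2\beta+d)}\rceil$ with $C'$ large proves the lemma. ∎

For (3.3), take $Y$ constant and $\tau=t=T$. Then $a_T=f(X_T)$. ∎

### 5.9. Proof of Theorem 4.1

The Poincaré inequality does not involve $\omega$. The density $\kappa$ is a translate of $1+2\sum_{n\ge1}e^{-n^2}\cos n(y'-y)$, which lies in $[1/5,2]$. This proves the first assertion.

Put $Z=\int_{T-\varepsilon}^T\cos(\omega(T-s)/\varepsilon)\,dX^1_s$, where the superscript denotes the first coordinate. Then $\mathbf EZ^2\le2\varepsilon$, and for every $\omega$,
$$\mathbf E[a^1_TZ]=\mathbf E[Z\cos Y_T]=\frac\varepsilon2\int_0^1e^{-u}\cos^2(\omega u)\,du\ge c\,\varepsilon .$$
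Since $\bar f=0$, the Cauchy–Schwarz inequality gives the second bound of the theorem.

For the first bound, we may assume $|b|\le1$. It suffices to show that $\mathbf E_\omega[b^1Z]\to0$ as $\omega\to\infty$. The products $Z\ell_T^\omega$ are bounded in $L^2$ of Wiener measure. It is therefore enough to replace $b^1$ by the exponentials $\exp(i\int_0^Th\cdot dX)$, with deterministic $h\in L^2$, which span a dense subspace.

By the Riemann–Lebesgue lemma, $\int_0^Th^1_s\cos Y_s\,ds\to0$ in mean square. So we may replace $dX$ by $dw$ in the exponential. Since $Y$ is independent of $w$ and $\mathbf E\cos Y_s=0$, the expectation becomes
$$i\,e^{-\frac12\int_0^T|h|^2ds}\int_{T-\varepsilon}^Th_s^1\cos(\omega(T-s)/\varepsilon)\,ds .$$
This also tends to zero. ∎

### 5.10. Proof of Theorem 4.2

Gabber and Galil (1981) constructed graphs of bounded degree, with sizes a constant multiple of any large square, whose spectral gaps are bounded below. Take one with $N$ vertices, $T\le N\le CT$. Let $\mathsf Y$ be the stationary random walk on it, with an absolute jump rate large enough for $(A_f)$ to hold. Then
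$$\mathbf P(Y_s=Y_t)\le1/N+e^{-|t-s|/\varepsilon}.$$
Lemma 5.6 applies with $\tau=1+\varepsilon$. Under its prior, for $\varepsilon\ge2$ and $1\le t\le T$,
$$\mathbf E|b_t-f(X_t,Y_t)|^2\ge c\,\varepsilon^{-2\beta/(2\beta+d)}. \tag{5.12}$$

An observer who knows $f$ does much better. Fix $f$, and let $\mathbf P^Y$ be the conditional law of $X$ given $Y$. Girsanov's formula gives, as in Kadota, Zakai and Ziv (1971),
$$c\int_0^T\mathbf E|a_t-f(X_t,Y_t)|^2dt\le\mathbf E\,\mathrm{KL}_T(\mathbf P^Y\|\mathbf P)\le\mathbf E\,\mathrm{KL}_T(\mathbf P^Y\|\mathbf P^\circ)$$
for every law $\mathbf P^\circ$. Take for $\mathbf P^\circ$ the law of the solution of (1.1) with $Y_t$ replaced by $Y_{\lfloor t\rfloor}$. This law is a mixture over the values of $(Y_0,Y_1,\dots,Y_{\lfloor T\rfloor})$. Hence the right side is at most the Shannon entropy of that vector plus $C\int_0^T\mathbf P(Y_t\ne Y_{\lfloor t\rfloor})\,dt$.

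In unit time the walk makes a Poisson number of jumps with mean $C/\varepsilon$, each to one of boundedly many neighbours. Consequently
$$\frac1T\int_0^T\mathbf E|a_t-f(X_t,Y_t)|^2dt\le C\,\frac{\log N}T+C\,\frac{\log\varepsilon}\varepsilon. \tag{5.13}$$
By orthogonality, $\mathbf E|b_t-a_t|^2=\mathbf E|b_t-f(X_t,Y_t)|^2-\mathbf E|a_t-f(X_t,Y_t)|^2$. Subtract (5.13) from the time average of (5.12) and let $T\to\infty$. Since $2\beta/(2\beta+d)<1$, the theorem follows for large $\varepsilon$. ∎

## 6. Appendix. Matrices of scalar products and positive kernels

### 6.1. A covering bound

The proof combines the perceptron algorithm with random projection, two standard devices of margin theory; see Arriaga and Vempala (2006).

**PROPOSITION 6.1.** *Let $N_1\le N_2$ and $0<\rho<1$. Consider all $N_1\times N_2$ matrices $(\langle u_i,v_j\rangle)$ formed from vectors in the unit ball of a Hilbert space. In the maximum norm, their $\rho$-entropy is at most $CN_2\,\rho^{-5}\log(2N_1)$, with an absolute constant $C$.*

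*Proof.* Fix $j$ and start from $\hat v_j=0$. While some $i$ has $|\langle u_i,v_j-\hat v_j\rangle|>\rho$, add $\pm\rho u_i$ to $\hat v_j$, with the sign of that scalar product. Each step lowers $\|v_j-\hat v_j\|^2$ by at least $\rho^2$. So the process stops at $\hat v_j=\sum_ic_{ij}u_i$ with $\sum_i|c_{ij}|\le1/\rho$.

By the lemma of Johnson and Lindenstrauss (1984), there are vectors $\tilde u_i\in\mathbb R^K$, with $K\le C\rho^{-4}\log(2N_1)$, whose scalar products differ from those of the $u_i$ by at most $\rho^2$. Put $\tilde v_j=\sum_ic_{ij}\tilde u_i$. Then
$$|\langle\tilde u_i,\tilde v_j\rangle-\langle u_i,v_j\rangle|\le2\rho,\qquad |\tilde u_i|\le2,\qquad |\tilde v_j|\le2/\rho .$$
Round these vectors to a $\rho^2$-net of the ball of radius $2/\rho$. The entries change by at most $C\rho$, and there are at most $(C/\rho^3)^{2N_2K}$ outcomes. Rescaling $\rho$ gives the result. ∎

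### 6.2. Positive kernels

Recall that $\chi(u)=\|u\|_{20}\|1/u\|_{20}$.

**PROPOSITION 6.2.** *(a) Let $u>0$ on $E\times E$ and $v>0$ on $E$, and put $Uv(y')=\int v(y)\,u(y,y')\,p(dy)$. Then $\chi(Uv)\le\chi(u)\,\chi(v)^{1/2}$.*

*(b) Let $J$ be a probability density with respect to $p\otimes p$, with $\|J\|_{10}\|1/J\|_{10}\le K$. Then the maximal correlation of the two coordinates under $J$ is at most $1-K^{-10}/8$.*

*Proof.* (a) We may assume $\int v\,dp=1$, so that $\|v\|_{20}\le\chi(v)$. Hölder's inequality, together with $1/Uv\le\int(v/u)\,dp$, gives
$$\|Uv\|_{20}\le\|u\|_{20}\|v\|_{20/19},\qquad \|1/Uv\|_{20}\le\|1/u\|_{20}\|v\|_{20/19}.$$
By interpolation, $\|v\|_{20/19}\le\|v\|_{20}^{1/19}$. This proves (a).

(b) Both $\|J\|_{10}$ and $\|1/J\|_{10}$ lie between $1$ and $K$. By Jensen's inequality, the marginal densities $\mu,\mu'$ and their reciprocals also have $L^{10}$ norm at most $K$. Hence $\iint J^2/(\mu\mu')<\infty$, and conditional expectation is a Hilbert–Schmidt operator.

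Let $\rho$ be the maximal correlation. We may assume $\rho\ge1/2$. It is attained by centred functions $u(y)$ and $v(y')$ of unit variance, with $\rho u=\mathbf E[v\mid y]$ and $\rho v=\mathbf E[u\mid y']$. The Cauchy–Schwarz and Hölder inequalities give
$$\|u\|_4\le2\,\|J\mu^{-1}\mu'^{-1/2}\|_4\le2K^{5/2},$$
and the same bound holds for $v$.

Put $\Delta=u(y)-v(y')$. Then $\iint\Delta^2\mu\mu'=2$ and $\iint\Delta^2J=2(1-\rho)$. Therefore
$$4\le\iint\Delta^2J\cdot\iint\Delta^2\frac{\mu^2\mu'^2}{J}\le2(1-\rho)\,\|\Delta\|_4^2\,\Big\|\frac{\mu^2\mu'^2}J\Big\|_2\le32(1-\rho)K^{10}.$$
This proves (b). ∎
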